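# Limits of Anti-Correlated Noise in Stochastic Gradient Descent: A Fractional Power Law for the Worst-Case Displacement in Flat Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn and Rosenow showed that epoch-based sampling makes the noise of stochastic gradient descent (SGD) anti-correlated. If the noise is independent of the weights and proportional to the curvature, the mean squared displacement along a flat direction then vanishes linearly with its curvature. We determine how much of this suppression any data order can retain when the noise depends on the weights.

We study SGD with a constant learning rate $\eta\le1/\Lambda$, no momentum, $M$ fixed minibatches and a quadratic full loss. The minibatch losses have curvature between $\mu$ and $\Lambda$ in sharp directions, scaled by a small factor $\varepsilon$ in flat directions. In the worst case over such problems, of any dimension, the smallest achievable mean squared displacement in the flat subspace is $\varepsilon^{\alpha+o(1)}$, with
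$$\alpha=\min\Big\{1,\ \frac{2\ln(1/(1-\eta\mu))}{\ln M}\Big\}.$$
The lower bound covers orders chosen with full knowledge of the losses. The matching order depends on $\varepsilon$ but never inspects the data. A fractional exponent persists for quadratic minibatch losses when $M$ is large, and we determine it to leading order as $M\to\infty$.

*Keywords*: Stochastic Gradient Descent, Data Ordering, Flat Directions, Lower Bounds

## 1 Introduction

Stochastic gradient descent replaces the full gradient by the gradient of one minibatch. At a constant learning rate, the resulting noise keeps the weights moving around a minimum. Most Hessian eigenvalues of a trained network are small, so much of this motion takes place in flat directions.

For uncorrelated noise with covariance proportional to the Hessian, the weight variance is nearly independent of the curvature [2, 3]. Kühn and Rosenow [1] found that epochs change this picture. Weight-independent noise sums to zero over each epoch, and below a crossover curvature the variance becomes proportional to the curvature. They also considered fluctuating minibatch Hessians. Treating these fluctuations as uncorrelated in time and uncorrelated with the gradient noise, they predicted that the linear law ends in a small plateau.

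Could a better order remove this plateau? An order might cancel the weight-dependent noise as well as the noise at the minimum. In this work we show that the plateau can be removed, but that the linear law is in general out of reach. The best worst-case law has a fractional exponent, set by the ratio of the rate at which sharp directions forget to the entropy of one minibatch choice.

### Our contributions

All statements concern the setting of Sections 2 and 4.1: fixed minibatches, no momentum, a quadratic full loss, and strongly convex minibatch losses with a sharp and a flat band of curvatures.

- We find the exact worst-case exponent $\alpha$ of the mean squared displacement in the flat subspace. The lower bound holds for every order, whether or not it is data-dependent or organized in epochs. A data-independent order attains it (Theorem 4.1).
- We show that keeping the linear law for the variance *about the mean* has a worst-case price. The mean moves away from the minimum by a squared distance of order $1/\varepsilon$ (Theorem 4.2).
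- For quadratic minibatch losses, the setting of the extended model in [1], we show that the optimal exponent is $(1+o(1))\ln(1/\rho)/\ln M$ as $M\to\infty$, with an explicit constant $\rho$ (Theorem 4.3).

## 2 Background

The data are split into $M\ge2$ fixed minibatches with losses $l_1,\dots,l_M$. Batch size one is a special case. The full loss is $L=M^{-1}\sum_a l_a$, and the update is
$$\theta_{k+1}=\theta_k-\eta\nabla l_{a_k}(\theta_k).$$
An *order* is any random sequence $(a_k)_{k\ge0}$ of letters from $[M]=\{1,\dots,M\}$. Its law may depend on everything, including the losses. It is *oblivious* if its law does not depend on the losses. It is *epoch-based* if it is a concatenation of permutations of $[M]$.

As in [1], we average over a long run. For a bounded random sequence $(y_k)$, put
$$\|y\|^2=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E|y_k|^2 ,$$
where $|\cdot|$ is the Euclidean norm. This defines a shift-invariant seminorm.

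We split the weights as $\theta=(u,x)$ into sharp and flat coordinates and place the minimum of $L$ at the origin. The *mean squared displacement* and the *variance* in the flat subspace are
$$R=\|x\|^2,\qquad V=\inf_{x^\circ}\|x-x^\circ\|^2\le R .$$
The center $x^\circ$ may be random but is constant in time. The two quantities agree in the main model of [1]. In general it is $R$ that determines the excess loss in flat directions, and hence their contribution to the escaping efficiency studied there.

## 3 Related Work

### 3.1 Data orders and their limits

Random reshuffling is known to create a drift through the interaction of minibatch Hessians and gradients [4, 5]. Markovian sampling creates a similar bias [6]. Proposed improvements reverse alternate epochs [7, 10, 11] or balance observed gradients [8].

The closest lower bounds are those of Rajput, Lee and Papailiopoulos [7] and of Cha, Lee and Yun [9]. They bound the optimization error for arbitrary permutations, and our Theorem 4.2(i) is a statement of the same kind. Their results assume an epoch structure. Theorems 4.1 and 4.3 do not, which matters because the optimal orders in Theorem 4.1 are not epoch-based.

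### 3.2 Quadrature and discrepancy

Lower bounds built from many small bump functions go back to Bakhvalov [12]. Dereich and Müller-Gronbach [13] studied optimal quadrature for self-similar and self-affine measures, and Camuto et al. [14] related the stationary law of SGD to fractal geometry. In quadrature the nodes can be chosen freely, whereas here they must lie on one trajectory.

Markov chain quasi-Monte Carlo has the same constraint [15, 16]. In particular, the need for uniformly distributed words in a driving sequence was recognized by Chentsov [15].

Our order uses the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [17]. We borrow from Harshaw et al. [18] the idea of appending unit vectors to control the features that are not explicitly balanced.

## 4 Theory

### 4.1 Weight-dependent noise

Fix $0<\mu<\Lambda$, $\sigma>0$ and $0<\eta\le1/\Lambda$, and put $q=1-\eta\mu$. For $0<\varepsilon\le1/2$ we consider losses
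$$l_a(u,x)=F_a(u,\sqrt\varepsilon\,x).$$
A *problem* is a family of $C^2$ functions $F_1(u,z),\dots,F_M(u,z)$, in any finite dimensions, with the following properties.

**Assumption 1: Quadratic full loss.** The average of the $F_a$ equals $\frac12u^\top H_{\rm s}u+\frac12z^\top H_{\rm f}z$.

**Assumption 2: Bounded minibatch curvature.** Everywhere, $\mu I\preceq\nabla^2F_a\preceq\Lambda I$.

**Assumption 3: Bounded noise at the minimum.** For every $a$, $|\nabla F_a(0)|\le\sigma$.

The sharp eigenvalues of the full Hessian thus lie in $[\mu,\Lambda]$, and the flat ones in $[\varepsilon\mu,\varepsilon\Lambda]$. The gradient noise in flat directions has variance $O(\varepsilon)$. Hessian noise between sharp and flat directions has size $O(\sqrt\varepsilon)$. These are the scalings with curvature used in [1]. We call a problem *quadratic* if every $F_a$ is quadratic.

The constants $c,C>0$ may depend on $M,\mu,\Lambda,\eta,\sigma$ and on parameters fixed in a statement. They never depend on $\varepsilon$ or on the dimension.

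### 4.2 The optimal exponent

We first give a heuristic picture. The sharp weights remember the minibatch used $h$ steps ago with amplitude $q^h$. The noise in a flat direction can therefore have a component of relative variance $q^{2h}$ that depends on the last $h$ minibatches. Cancelling it requires running through all $M^h$ words of length $h$. A flat direction relaxes in about $1/\varepsilon$ steps, so this component should contribute
$$q^{2h}\min\{1,\varepsilon M^h\}$$
to $R$. The term $h=1$ is the crossover law of [1]. If $q^2M>1$, the terms grow with $h$ until $M^h\approx1/\varepsilon$, and the largest one gives a fractional power of $\varepsilon$.

**Theorem 4.1.** *Let $\alpha=\min\{1,\,2\ln(1/q)/\ln M\}$, and fix $\alpha'>\alpha$. For every $\varepsilon\in(0,1/2]$ the following hold.*

*(i) There is an oblivious order with $R\le C\varepsilon^\alpha\ln^{10}(1/\varepsilon)$ on every problem.*

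*(ii) There is a problem on which every order has $R\ge c\,\varepsilon^{\alpha'}$. Its number of sharp directions does not depend on $\varepsilon$.*

*(iii) For every oblivious order, there is a problem with a single flat direction on which $R\ge c\,\varepsilon^{\alpha'}$.*

Appendix A reduces the theorem to estimates for sums of the noise. Part (i) is proved in Appendix B, and parts (ii) and (iii) in Appendix C. For small learning rates, $\alpha\approx2\eta\mu/\ln M$. For example, $\eta\mu=0.01$ and $M=1000$ give $\alpha\approx0.003$.

### 4.3 The cost of the linear variance law

The variance alone is easy to suppress. Repeating one permutation forever gives $V\le C\varepsilon$ on every problem (Appendix A). The next theorem shows that such a gain is paid for by a shift of the mean.

**Theorem 4.2.** *Each problem below is independent of $\varepsilon$, and the bounds hold for all $\varepsilon\in(0,1/2]$.*

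*(i) There is a problem on which every epoch-based order has $R\ge c/\varepsilon$.*

*(ii) For every $C_1>0$ there is a problem on which every order with $V\le C_1\varepsilon$ has $R\ge c/\varepsilon$.*

*(iii) For every oblivious order that does not depend on $\varepsilon$, there are a problem and a constant $c>0$ with $R\ge c$.*

The proof is in Appendix C. These rates are sharp: every order has $R\le C/\varepsilon$, and sampling with replacement has $R\le C$. By part (iii), the dependence of the order on $\varepsilon$ in Theorem 4.1(i) cannot be removed.

### 4.4 Quadratic minibatch losses

The hard problems of Theorem 4.1 have minibatch Hessians that vary rapidly with the weights. Constant Hessians also store information about the past, through products of non-commuting matrices. The relevant parameter is
$$\rho=\max_{1-\eta\Lambda\le s\le q}\frac{(q-s)(s-1+\eta\Lambda)}{1-s^2}=\frac\eta4\Big(\sqrt{\Lambda(2-\eta\mu)}-\sqrt{\mu(2-\eta\Lambda)}\Big)^2\in(0,1).\tag{1}$$
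It bounds the factor by which each further Hessian-noise term multiplies the variance. For small $\eta$ it is close to $\frac\eta2(\sqrt\Lambda-\sqrt\mu)^2$.

**Theorem 4.3.** *Let $\alpha_Q=\ln(1/\rho)\big/\ln\big(M/(\eta\mu\rho)\big)$.*

*(i) For every $M\ge2$, the order of Theorem 4.1(i) has $R\le C\varepsilon^{\alpha_Q}\ln^{10}(1/\varepsilon)$ on every quadratic problem.*

*(ii) For every $\vartheta>0$ there is $M_0=M_0(\vartheta,\eta,\mu,\Lambda)$ with the following property. For $M\ge M_0$ and every $\varepsilon\in(0,1/2]$, there is a quadratic problem on which every order has $R\ge c\,\varepsilon^{(1+\vartheta)\alpha_Q}$.*

The two parts are proved in Appendices B and D. In part (ii), both the sharp and the flat dimension grow as $\varepsilon\to0$. Table 1 collects the results.

| Noise | Order | Worst-case $R$ |
|---|---|---|
| Weight-independent [1] | Random reshuffling | $\Theta(\varepsilon)$ |
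| Assumptions 1–3 | Best epoch-based | $\Theta(1/\varepsilon)$ |
| Assumptions 1–3 | With replacement | $\Theta(1)$ |
| Assumptions 1–3 | Best possible | $\varepsilon^{\alpha+o(1)}$ |
| Quadratic problems, $M\to\infty$ | Best possible | Exponent $(1+o(1))\ln(1/\rho)/\ln M$ |

*Table 1. Mean squared displacement in the flat subspace as $\varepsilon\to0$.*

## 5 Discussion

Anti-correlations have two effects on a flat direction. They cancel the noise at the minimum, as described in [1]. They also correlate the current minibatch with the sharp weights, which turns weight-dependent noise into a steady force.

Our order separates these effects in time. Its minibatches are exactly independent within every window of about $\ln(1/\varepsilon)/\ln(1/q)$ steps, so the force is negligible. The cancellation takes place at longer lags, which the sharp directions have forgotten and the flat ones still remember.

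The results are worst-case statements about the limit $\varepsilon\to0$. They do not conflict with the experiments in [1], which measure variances about the mean over twenty epochs. We report no experiments and do not claim that our order is practical. Momentum and minibatches that are formed anew in each epoch are not covered. For quadratic problems, the exact exponent at fixed $M$ remains open.

### Conclusion

Under Assumptions 1–3, a suitable data order makes the displacement in flat directions vanish with the curvature. In the worst case no order improves on the exponent $\alpha$, which is less than one exactly when $(1-\eta\mu)^2M>1$.

## Appendix A. Reduction to Noise Sums

Each SGD step contracts distances by the factor $1-\gamma$, where $\gamma=\eta\mu\varepsilon$. Hence trajectories are bounded.

Extend the order to negative times in any way. The maps
$$\Psi_a(u)=u-\eta\nabla_uF_a(u,0)$$
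are $q$-contractions that preserve the ball of radius $\sigma/\mu$. Let $(\bar u_k)_{k\in\mathbb Z}$ be the unique bounded solution of $\bar u_{k+1}=\Psi_{a_k}(\bar u_k)$. It describes the sharp weights when the flat ones are held at zero. Define
$$f_k=\nabla_zF_{a_k}(\bar u_k,0),\qquad S^T_k=\sum_{j=0}^{T-1}f_{k+j}.$$
Then $|f_k|\le C$.

**Lemma A.1.** *For every problem, every order and every $T\ge1$,*
$$\|S^T\|^2\le C\big(V/\varepsilon+\varepsilon T^2R\big).\tag{2}$$
*If $T\ge1/\gamma$, then also*
$$R\le C\varepsilon\sup_{k\in\mathbb Z,\ t\le T}\mathbb E|S^t_k|^2.\tag{3}$$

*Proof.* Write $z_k=\sqrt\varepsilon x_k$. From
$$|u_{k+1}-\bar u_{k+1}|\le q|u_k-\bar u_k|+\eta\Lambda|z_k|$$
we get $\|u-\bar u\|\le(\Lambda/\mu)\|z\|$. Therefore $r_k=\nabla_zF_{a_k}(u_k,z_k)-f_k$ satisfies $\|r\|\le C\sqrt{\varepsilon R}$. Now
$$x_{k+T}-x_k=-\eta\sqrt\varepsilon\Big(S_k^T+\sum_{j=0}^{T-1}r_{k+j}\Big),$$
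and the left side has seminorm at most $2\sqrt V$. This proves (2).

For (3), put
$$\bar x_k=-\eta\sqrt\varepsilon\sum_{j\ge1}(1-\gamma)^{j-1}f_{k-j}=-\eta\sqrt\varepsilon\sum_{t\ge1}\gamma(1-\gamma)^{t-1}S^t_{k-t}.$$
A sum of length $t$ splits into at most $1+t/T$ sums of length at most $T$. Since $\sum_t\gamma(1-\gamma)^{t-1}(1+t/T)\le2$, the quantity $\|\bar x\|^2$ is bounded by the right side of (3).

It remains to compare $x$ with $\bar x$. Let $D=\mathrm{diag}(I,\sqrt\varepsilon I)$, $\bar z_k=\sqrt\varepsilon\bar x_k$ and $\bar\theta_k=(\bar u_k,\bar x_k)$. Then
$$\bar\theta_{k+1}=\bar\theta_k-\eta D\big[\nabla F_{a_k}(\bar u_k,0)+\mu(0,\bar z_k)\big]=\bar\theta_k-\eta D\big[\nabla F_{a_k}(D\bar\theta_k)-r'_k\big],$$
where $|r'_k|\le\Lambda|\bar z_k|$.

Set $e_k=\theta_k-\bar\theta_k$ and $w_k=De_k$. Then $e_{k+1}=e_k-\eta D(G_kw_k+r_k')$ for an averaged Hessian $\mu I\preceq G_k\preceq\Lambda I$. Using $D\preceq I$ and then the convexity of the square,
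$$|e_{k+1}|^2\le|e_k|^2-|w_k|^2+\big|(I-\eta G_k)w_k-\eta r_k'\big|^2\le|e_k|^2-(1-q)|w_k|^2+\frac{\eta^2|r_k'|^2}{1-q}.$$
Averaging over $k$ gives $\|w\|\le\|r'\|/\mu$. Hence $\|x-\bar x\|\le(\Lambda/\mu)\|\bar x\|$, which proves (3). ∎

Three statements from Section 4.3 follow.

- The bound $|S^t_k|\le Ct$ gives $R\le C/\varepsilon$ for every order.
- Under sampling with replacement, the $f_k$ are martingale differences by Assumption 1. Hence $R\le C$.
- A repeated permutation converges to an $M$-periodic orbit. Its flat steps $-\eta\sqrt\varepsilon(f_k+r_k)$ have seminorm at most $C\sqrt\varepsilon$, so $V\le C\varepsilon$.

## Appendix B. Construction of the Order

### B.1 Balanced choices with uniform marginals

We use [17, Theorem 1.3]. Given finitely many vectors $d_t$ of norm at most one and numbers $s_t^0\in[-1,1]$, there are random signs $s_t$ such that $X=\sum_t(s_t-s_t^0)d_t$ satisfies $\mathbb Ee^{y\cdot X}\le e^{20|y|^2}$ for all $y$. In particular, $X$ has mean zero and covariance at most $40I$.

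Applying this to the vectors $(d_t,e_t)/\sqrt2$, with $e_t$ orthonormal, also guarantees $\mathbb Es_t=s_t^0$. The covariance bound becomes $80I$.

**Lemma B.1.** *Let $v_t(a)$, for finitely many $t$ and $a\in[M]$, be vectors with $|v_t(a)|^2\le Q$ and $\sum_av_t(a)=0$. There are random letters $a_t$, each uniform on $[M]$, such that $\sum_tv_t(a_t)$ has covariance at most $80MQ\,I$.*

*Proof.* Scale so that $Q=1$. In stage $b=1,\dots,M-1$, each undecided $t$ receives the letter $b$ with probability $p_b=1/(M-b+1)$. Those left at the end receive $M$. Each letter is then uniform.

Let $m_t(b)$ be the average of $v_t(a)$ over $a\ge b$. In stage $b$, the conditional mean of an undecided $v_t(a_t)$ changes by $(s_t-s_t^0)d_t$, where
$$s_t=2\cdot\mathbf 1_{a_t=b}-1,\qquad s_t^0=2p_b-1,\qquad d_t=\tfrac12\big(v_t(b)-m_t(b+1)\big).$$
Choose these signs jointly by the result above. The stages give martingale differences, so their covariances add. ∎

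### B.2 Balancing overlapping windows

Let $\chi_0=1,\chi_1,\dots,\chi_{M-1}$ be a real orthonormal basis for the uniform measure on $[M]$. For every $a$ we have $\sum_{i\ge1}\chi_i(a)^2=M-1$. The products $\chi_\xi(w)=\prod_{j=1}^B\chi_{\xi_j}(w_j)$ form an orthonormal basis on $[M]^B$.

A nonzero index $\xi$ has *depth* $h=\max\{j:\xi_j\ne0\}$ and *degree* $\ell=\#\{j:\xi_j\ne0\}$. The number of indices in the class $(h,\ell)$ satisfies
$$N_{h\ell}\le\min\Big\{M^h,\binom h\ell M^\ell\Big\}.$$
For a vector-valued function $\varphi$ on $[M]^B$, let $P_{h\ell}(\varphi)$ be the sum of the squared norms of its coefficients in that class. Write $W_k=(a_k,a_{k-1},\dots,a_{k-B+1})$.

**Proposition B.2.** *Let $T=2^n$ with $n\ge1$, and let $B\ge1$. There is a periodic random order such that, for every mean-zero $\varphi$ and every interval $J$ of at most $T$ steps,*
$$\mathbb E\Big|\sum_{k\in J}\varphi(W_k)\Big|^2\le Cn^3B^5\sum_{h,\ell}\min\{T,N_{h\ell}\}\,P_{h\ell}(\varphi).\tag{4}$$

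*Proof.* We work on a cycle of $BT$ positions. In round $r=0,\dots,B-1$ we choose the letters at all positions $t\equiv r\pmod B$. Each letter will be uniform conditionally on the earlier rounds. A window contains one position from each round, so every $W_k$ will be uniform on $[M]^B$.

*Increments.* Let $\psi$ be a function on $[M]^B$. Consider the average of $\psi(W_k)$ over independent uniform values of the letters not yet chosen. If $t$ is the position of this window that is filled in round $r$, let $\delta_{k,t}\psi(a)$ be the change in this average when $a_t=a$.

As a function of $a$, this increment is determined by the earlier rounds and has mean zero. Let $\Delta_t^J\psi(a)$ be its sum over the at most $B$ indices $k\in J$ whose window contains $t$. For mean-zero $\psi$,
$$\sum_{k\in J}\psi(W_k)=\sum_r\sum_{t\equiv r}\Delta_t^J\psi(a_t).$$

*Choice of the letters.* For each class, let $\Phi_{h\ell}(w)=N_{h\ell}^{-1/2}(\chi_\xi(w))_\xi$, with $\xi$ ranging over the class. This is a unit vector for every $w$. In round $r$, apply Lemma B.1 to
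$$v_t(a)=\Big(\big(\Delta_t^J\Phi_{h\ell}(a)\big)_{J,h,\ell}\,,\ \ e_{t,a}-\tfrac1M\textstyle\sum_be_{t,b}\Big).$$
Here $J$ ranges over the dyadic intervals of length at most $T$ in the cycle, and the $e_{t,a}$ are orthonormal.

Each $\delta_{k,t}\Phi_{h\ell}$ has norm at most $2$. For one class and one dyadic length, the contribution to $|v_t(a)|^2$ is therefore at most $4B^2$. So we may take $Q=4B^4(n+1)+1$.

*Variance on a dyadic interval.* It suffices to treat scalar $\varphi$ and then sum over coordinates. Let $\varphi'$ be the part of $\varphi$ in the classes with $N_{h\ell}>T$. For dyadic $J$, round $r$ contributes $y_r\cdot\sum_{t\equiv r}v_t(a_t)$, where the nonzero entries of $y_r$ are as follows.

- In block $(J,h,\ell)$ with $N_{h\ell}\le T$, they are $\sqrt{N_{h\ell}}$ times the coefficients of $\varphi$.
- In coordinate $(t,a)$, the entry is $\Delta_t^J\varphi'(a)$.

The vector $y_r$ is determined by the earlier rounds. The contributions are thus martingale differences, with total variance at most $80MQ\sum_r\mathbb E|y_r|^2$.

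For each $k$, orthogonality of martingale increments gives $\sum_t\mathbb E[\delta_{k,t}\varphi'(a_t)^2]=\mathbb E[\varphi'(W_k)^2]$. By Cauchy–Schwarz,
$$\sum_r\mathbb E|y_r|^2\le B\sum_{N_{h\ell}\le T}N_{h\ell}P_{h\ell}+MBT\sum_{N_{h\ell}>T}P_{h\ell}.$$
Finally, any interval of length at most $T$ is a disjoint union of at most $2(n+1)$ dyadic intervals. This gives (4). ∎

### B.3 Proof of Theorem 4.1(i)

Let $T$ be the least power of two with $T\ge1/\gamma$, and let $B=1+\lceil\ln T/\ln(1/q)\rceil$. Then $n,B\le C\ln(1/\varepsilon)$. We use the order of Proposition B.2, which is oblivious.

Given a problem, put
$$\varphi(w)=\nabla_zF_{w_1}\big(\Psi_{w_2}\circ\dots\circ\Psi_{w_B}(0),\,0\big).$$
Its mean is zero by Assumption 1. By contraction, $|f_k-\varphi(W_k)|\le C/T$.

Similarly, $\varphi$ is within $Cq^h$ of a function of $w_1,\dots,w_{h-1}$. Such a function has no component of depth $h$, so
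$$P_{h\ell}\le Cq^{2h}.\tag{5}$$
We have $\min\{T,M^h\}\le T^{1-\alpha}M^{\alpha h}$ and $M^\alpha q^2\le1$. Each of the at most $B^2$ terms in the sum (4) is therefore at most $CT^{1-\alpha}$. Hence $\mathbb E|S_k^t|^2\le CT^{1-\alpha}\ln^{10}(1/\varepsilon)$ for $t\le T$, and (3) completes the proof. ∎

### B.4 Proof of Theorem 4.3(i)

For a quadratic problem, $\Psi_a(u)=A_au+g_a$ and $\nabla_zF_a(u,0)=g_a'+G_au$. The quantities $g_a,g_a',G_a$ have mean zero over $a$. Each $A_a$ is symmetric with spectrum in $[q_-,q]$, where $q_-=1-\eta\Lambda$.

Let $\bar A$ be the mean of the $A_a$. Averaging $(q-A_a)(A_a-q_-)\succeq0$, as in the Bhatia–Davis inequality [19], and using (1) gives
$$\frac1M\sum_a(A_a-\bar A)^2\preceq(q-\bar A)(\bar A-q_-)\preceq\rho\,(I-\bar A^2).\tag{6}$$

For independent uniform letters, let $U=\lim_j\Psi_{w_2}\circ\dots\circ\Psi_{w_j}(0)$. It has mean zero. Thus $\varphi$ is the conditional expectation of $g'_{w_1}+G_{w_1}U$ given $w_1,\dots,w_B$.

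Let $U_\ell$ be the part of $U$ of degree $\ell$. We have $U=A_{w_2}U'+g_{w_2}$, where $U'$ is a shifted copy of $U$. For $\ell\ge2$ this gives the orthogonal decomposition
$$U_\ell=\bar AU'_\ell+(A_{w_2}-\bar A)U'_{\ell-1}.$$
Taking mean squares and applying (6),
$$\mathbb E\,U_\ell^\top(I-\bar A^2)U_\ell\le\rho\;\mathbb E\,U_{\ell-1}^\top(I-\bar A^2)U_{\ell-1}.$$
Hence $\mathbb E|U_\ell|^2\le C\rho^\ell$, and so $P_{h\ell}\le C\rho^\ell$.

The binomial theorem gives $\binom h\ell(\eta\mu)^\ell\le(1+\eta\mu)^h\le q^{-2h}$. Together with (5), we obtain
$$\min\{T,N_{h\ell}\}P_{h\ell}\le C\,T^{1-\alpha_Q}\Big[q^{-2h}\Big(\frac M{\eta\mu}\Big)^{\ell}\Big]^{\alpha_Q}q^{2h\alpha_Q}\rho^{\ell(1-\alpha_Q)}=CT^{1-\alpha_Q}.$$
Equations (4) and (3) finish the proof as before. ∎

## Appendix C. Lower Bounds for General Minibatch Losses

### C.1 Sharp weights that record the order

Fix $p$ with $1-\eta\Lambda<p<q$. Consider the integer sequences $(c_j)_{j\ge0}$ with $|c_j|<M$ and $c_0\ne0$. They form a compact set in the product topology.

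For each such sequence, the analytic function $\sum_jc_js^j$ is nonzero at some $s\in[p,(p+q)/2]$. For fixed $s$, its value depends continuously on the sequence. By compactness there are $s_1,\dots,s_d$ in this interval and $c_*>0$ such that every such sequence satisfies
$$\max_i\Big|\sum_jc_js_i^j\Big|\ge c_*.\tag{7}$$

Let $A=\mathrm{diag}(s_1,\dots,s_d)$, $b_a=a-(M+1)/2$ and $v=(1,\dots,1)\in\mathbb R^d$. We will arrange that $\Psi_a(u)=Au+\kappa b_av$ for a small $\kappa>0$. Then
$$\bar u_k=\kappa\sum_{j\ge1}b_{a_{k-j}}A^{j-1}v .$$

Fix $h\ge1$. For $w\in[M]^h$, let $K_w$ be the set of possible values of $\bar u_k$ when $(a_{k-1},\dots,a_{k-h})=w$. Apply (7) from the first position at which two words differ. It shows that distinct sets $K_w$ are at distance at least $5\delta$, where $\delta=\kappa c_*p^h/5$.

Mollify the indicator of the $\delta$-neighborhood of $K_w$ at scale $\delta$. This gives smooth functions $\psi_w$ with values in $[0,1]$, disjoint supports, and $\psi_w=1$ on $K_w$. Their first and second derivatives are bounded by $C/\delta$ and $C/\delta^2$, with $C$ depending only on $d$.

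Take flat coordinates $z_0$ and $z_{bw}$, for $b\in[M]$ and $w\in[M]^h$. Define
$$\begin{aligned}F_a(u,z)={}&\frac{u^\top(I-A)u}{2\eta}-\frac\kappa\eta\,b_a\,v\cdot u+\frac{\mu+\Lambda}4|z|^2+\kappa b_az_0\\&+\kappa\delta^2\sum_{b,w}\Big(\mathbf 1_{a=b}-\frac1M\Big)\psi_w(u)\sin\frac{z_{bw}}\delta .\end{aligned}\tag{8}$$
The terms depending on $a$ average to zero. The quadratic part has spectrum strictly inside $(\mu,\Lambda)$. At each point at most one $w$ contributes to the last term, so its Hessian has norm at most $C\kappa$. Also $|\nabla F_a(0)|\le C\kappa$.

Thus Assumptions 1–3 hold for a small $\kappa$ that does not depend on $h$. The last term vanishes at $z=0$, so $\Psi_a$ has the announced form.

### C.2 Counting words

Fix an interval $[k,k+T)$. For a word $\omega$ of length $j$, let $n_j(\omega)$ count the times $i$ in the interval with $(a_i,\dots,a_{i-j+1})=\omega$. The $(b,w)$ coordinate of $S^T_k$ equals
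$$\kappa\delta\Big[n_{h+1}(b,w)-\frac1M\sum_{b'}n_{h+1}(b',w)\Big].$$
Let $\Gamma$ be the sum of the absolute values of these brackets. Each bracket is an integer multiple of $1/M$. This fact and Cauchy–Schwarz give, respectively,
$$|S_k^T|^2\ge(\kappa\delta)^2\,\Gamma/M,\qquad|S_k^T|^2\ge(\kappa\delta)^2\,\Gamma^2/M^{h+1}.\tag{9}$$

Put $d_j=\sum_\omega|n_j(\omega)-TM^{-j}|$, so that $d_0=0$. For $1\le j\le h+1$, summing the brackets over the oldest letters gives
$$\sum_{b,\omega}\Big|n_j(b,\omega)-\frac1M\sum_{b'}n_j(b',\omega)\Big|\le\Gamma .$$
The vector $\sum_{b'}n_j(b',\cdot)$ is the count $n_{j-1}$ for the interval shifted by one step. It differs from $n_{j-1}$ by at most $2$ in $\ell^1$. Hence $d_j\le d_{j-1}+\Gamma+2$, and
$$d_{h+1}\le(h+1)(\Gamma+2).\tag{10}$$
Both (9) and (10) hold for every realization of every order.

### C.3 Proof of Theorem 4.1(ii) and (iii)

Take $T=M^h$. At least half of the words of length $h+1$ are missing from the interval, so $d_{h+1}\ge T/2$. For $h\ge h_0$, with $h_0$ a constant, (9) and (10) give
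$$|S_k^T|^2\ge c\,p^{2h}M^h/h .$$
By (2) and $V\le R$,
$$R\ge\frac{c\,\varepsilon\,p^{2h}M^h}{h\,(1+\varepsilon^2M^{2h})}.$$

If $\alpha=1$, take $h=h_0$ to get $R\ge c\varepsilon$. If $\alpha<1$, take $h=h_0+\lceil\log_M(1/\varepsilon)\rceil$ to get
$$R\ge c\,\varepsilon^{2\ln(1/p)/\ln M}\big/\ln(1/\varepsilon).$$
Choosing $p$ close enough to $q$ proves (ii).

For (iii), use a single flat coordinate $z$. In (8), drop $z_0$ and replace each $\sin(z_{bw}/\delta)$ by $\pm\sin(z/\delta)$. Averaged over all choices of signs, the new $|S_k^T|^2$ equals the sum of the squared $(b,w)$ coordinates above. An oblivious order has the same law for every choice. So some choice satisfies the same lower bound on $\|S^T\|^2$, and the argument concludes as before. ∎

### C.4 Proof of Theorem 4.2

Consider the expected empirical distribution of the words of length $h+1$ in the first $K$ steps. Let $\pi$ be any limit point as $K\to\infty$.

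On problem (8), average (10) over $k$ and use the second bound in (9). Then divide by $T$, apply (2), and let $T\to\infty$. The result is
$$\sum_\omega\big|\pi(\omega)-M^{-h-1}\big|\le C_h\sqrt{\varepsilon R}.\tag{11}$$

*(i)* An epoch-based order never uses one minibatch three times in a row. Take $h=2$ in (11).

*(ii)* The $z_0$ coordinate of $S^T_k$ is $\kappa\sum_{j<T}b_{a_{k+j}}$. For independent uniform letters, its mean square is at least $\kappa^2T/4$. By (11), there is $c_h>0$ such that $\varepsilon R\le c_h$ implies $\|S^h\|^2\ge\kappa^2h/8$. In that case (2) gives
$$\kappa^2h/8\le C\,(C_1+h^2\varepsilon R).$$
Neither $\kappa$ nor $C$ depends on $h$. Fix $h$ with $\kappa^2h/8\ge2CC_1$. Then $\varepsilon R\ge\min\{c_h,C_1/h^2\}$.

*(iii)* If some limit point $\pi$ is nonuniform for some $h$, then (11) gives $R\ge c/\varepsilon$ on the corresponding problem. Otherwise words of every length have uniform limiting frequencies. The $z_0$ coordinate then gives $\|S^T\|^2\ge\kappa^2T/4$ for all $T$. Taking $T=\lceil1/\varepsilon\rceil$ in (2) yields $R\ge c$. ∎

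## Appendix D. Lower Bound for Quadratic Minibatch Losses

We prove Theorem 4.3(ii). The sharp coordinates are indexed by words, as in the full Fock space of free probability. The update matrices have nonnegative entries, so contributions from different times cannot cancel.

### D.1 The problem

Put $q_-=1-\eta\Lambda\ge0$. Choose $q_-<p_-<s<p_+<q$, and set
$$\nu=\sqrt{(p_+-s)(s-p_-)},\qquad s'=p_++p_--s,\qquad\rho_1=\frac{\nu^2}{1-s^2}.$$
By (1), we can arrange that $\ln(1/\rho_1)<(1+\vartheta)\ln(1/\rho)$. Fix $0<\delta\le\nu$ with $3\delta\le\min\{p_--q_-,\,q-p_+\}$. None of these numbers depends on $M$.

The sharp space has an orthonormal basis $e_w$, indexed by the words of length at most $\ell$ over $[M]$. We choose $\ell\ge2$ below. For each letter $a$, the words split into chains $w,aw,aaw,\dots$, where $w$ does not begin with $a$.

On each chain, let $A_a$ be the symmetric tridiagonal matrix with diagonal $(s,s',s',\dots)$ and off-diagonal $(\nu,\delta,\delta,\dots)$. Its leading $2\times2$ block, when present, has eigenvalues $p_\pm$. The entries $\delta$ form a matrix of norm at most $2\delta$. Hence the spectrum of $A_a$ lies in $[q_-+\delta,\,q-\delta]$.

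Call the entry from $w$ to $w$ a *stay*, and the entry from $w$ to $aw$ a *move*. Both are always at least $\delta$. They equal $s$ and $\nu$, respectively, when $w$ does not begin with $a$.

Let $\bar A$ be the mean of the $A_a$, and let $m=(I-\bar A)^{-1}e_\emptyset$, so that $|m|\le1/(1-q)$. Let $z=(z_1,\dots,z_M)$ consist of $M$ copies of the sharp space. Define
$$F_a(u,z)=\frac{u^\top(I-A_a)u}{2\eta}+\frac\kappa\eta\,u^\top(\bar A-A_a)m+\frac{\mu+\Lambda}4|z|^2+\kappa\sum_b\Big(\mathbf 1_{a=b}-\frac1M\Big)z_b\cdot(u+\kappa m).$$
Assumptions 1–3 hold for a small $\kappa$ that does not depend on $\ell$.

Substitution shows that $\bar u_k=\kappa(y_k-m)$, where
$$y_{k+1}=A_{a_k}y_k+e_\emptyset,\qquad y_k=\sum_{j\ge0}A_{a_{k-1}}\cdots A_{a_{k-j}}e_\emptyset .\tag{12}$$
Block $b$ of $f_k$ is $\kappa^2(\mathbf 1_{a_k=b}-1/M)\,y_k$. Put $Y_k=\sum_{j<T}y_{k+j}$. Summing the recursion (12) gives
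$$(I-\bar A)(Y_k-Tm)=\kappa^{-2}\sum_bA_b(S_k^T)_b+y_k-y_{k+T}.$$
Therefore
$$\|Y-Tm\|\le C\big(\|S^T\|+1\big),\tag{13}$$
with $C$ independent of $\ell$ and $T$. It remains to bound the left side from below.

### D.2 The vector $m$ is small on long words

Let $\Pi_j$ project onto the words of length $j$. Write $\bar A=\Delta+N$, with $\Delta$ the diagonal part.

The part of $N$ that lengthens words sends distinct basis vectors to orthogonal vectors of norm at most $M^{-1/2}$. So $N$ has operator norm at most $2M^{-1/2}$. Expand
$$m=\sum_{i\ge0}\big[(I-\Delta)^{-1}N\big]^i(I-\Delta)^{-1}e_\emptyset .$$
Only the terms with $i\ge j$ reach length $j$. With $C_0=2/(1-q)$ and $M\ge4C_0^2$, it follows that
$$|\Pi_jm|\le C_0\big(C_0/\sqrt M\big)^j.\tag{14}$$

### D.3 Nearby repetitions are rare

In this subsection and the next, assume that
$$\|Y-Tm\|\le T/M.\tag{15}$$
Let $r_j=\limsup_KK^{-1}\sum_{k<K}\mathbb P(a_k=a_{k-j})$.

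If $a_k=a_{k-j}=a$, the coordinate $aa$ of $y_{k+1}$ is at least $\delta^{j+1}$. To see this, use the term of (12) that moves, stays $j-1$ times, and moves again. Sum over the $M$ coordinates $aa$ and average over time. By Cauchy–Schwarz, (14) and (15),
$$\delta^{j+1}r_j\le\sqrt M\,\|\Pi_2Y\|/T\le(C_0^3+1)M^{-1/2}.$$
Consequently,
$$\sum_{j\ge1}s^{2(j-1)}r_j\le\zeta_M:=\sum_{j\ge1}s^{2(j-1)}\min\big\{1,\,(C_0^3+1)\delta^{-j-1}M^{-1/2}\big\}.\tag{16}$$
The number $\zeta_M$ does not depend on $\ell$, $T$ or the order. It tends to zero as $M\to\infty$, by dominated convergence.

### D.4 The trajectory is large on long words

Choose gaps $g_1,\dots,g_{\ell-1}\ge1$. Define times by $t_\ell=k-1$ and $t_{i+1}-t_i=g_i$. Consider the term of (12) that starts at $e_\emptyset$, moves at times $t_1,\dots,t_\ell$, and stays in between. It ends at a word of length $\ell$.

At a step $t\in(t_i,t_{i+1}]$, the current word begins with $a_{t_i}$. The weight of the term is therefore at least
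$$\nu^\ell\,\delta^{Z}\prod_is^{g_i-1},\qquad Z=\sum_{i=1}^{\ell-1}\sum_{j=1}^{g_i}\mathbf 1\{a_{t_i+j}=a_{t_i}\}.$$
All terms of (12) are nonnegative, so $|\Pi_\ell y_k|^2$ is at least the sum of these squared weights. That is,
$$|\Pi_\ell y_k|^2\ge\nu^2\rho_1^{\ell-1}\,\mathbb E_g\,\delta^{2Z},$$
where the $g_i$ are now independent with $\mathbb P(g_i\ge j)=s^{2(j-1)}$.

Average $Z$ over the gaps, the order and $k<K$. Since $Z\le\sum_ig_i$ is dominated by an integrable variable, (16) bounds the upper limit of this average by $\ell\zeta_M$. Jensen's inequality then gives
$$\|\Pi_\ell y\|^2\ge\nu^2\rho_2^\ell,\qquad\rho_2=\rho_1\delta^{2\zeta_M}.$$
Using nonnegativity once more,
$$\|\Pi_\ell Y\|^2\ge T\nu^2\rho_2^\ell.\tag{17}$$

### D.5 Choice of parameters

As $M\to\infty$, we have $\rho_2\to\rho_1$. For $M\ge M_0$, therefore, $M\rho_2>C_0^2$ and
$$\alpha_2:=\frac{\ln(1/\rho_2)}{\ln(M\rho_2/C_0^2)}<\min\{1,\,(1+\vartheta)\alpha_Q\}.$$

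Given $T$, let $\ell\ge2$ be the least integer with $(M\rho_2/C_0^2)^\ell\ge4C_0^2T/\nu^2$. Then $\rho_2^\ell\ge cT^{-\alpha_2}$. Moreover, (14) gives $T^2|\Pi_\ell m|^2\le T\nu^2\rho_2^\ell/4$.

Every order either violates (15) or satisfies (17). In both cases,
$$\|Y-Tm\|^2\ge\min\{T^2/M^2,\ T\nu^2\rho_2^\ell/4\}\ge cT^{1-\alpha_2}.$$
Since $\alpha_2<1$, equation (13) implies $\|S^T\|^2\ge cT^{1-\alpha_2}$ for all $T\ge T_0$, with $T_0$ a constant.

Take $T=\lceil T_0/\varepsilon\rceil$. By (2) we have $\|S^T\|^2\le CR/\varepsilon$. Hence
$$R\ge c\,\varepsilon^{\alpha_2}\ge c\,\varepsilon^{(1+\vartheta)\alpha_Q}.\qquad∎$$
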